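# Collective chaos and an infinite sequence of tongues in spiking neurons with strong delayed inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact firing rate equations of an infinite population of identical, self-oscillatory quadratic integrate-and-fire neurons with delayed inhibition and a Lorentzian voltage density. Simulations of this model show collective chaos, and an unexplained tongue of quasiperiodic partial synchronization (QPS) where the delay is 3/2 of the intrinsic firing period. We prove that, for sufficiently strong inhibition, such a tongue exists near $k+\frac12$ periods for each $k\ge1$, and we compute its asymptotic width. Around each tongue the infinite-dimensional return map converges in $C^1$ to the logistic family. The population therefore has stable rhythms with any prescribed number of bursts per period, hyperbolic horseshoes, and attracting sets of positive entropy. We also prove that every delay strictly between one and two periods, other than 3/2, gives a topological horseshoe once the inhibition is strong enough. In all these states each neuron has zero Lyapunov exponent.

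## I. INTRODUCTION

A population of identical oscillators can behave very differently from its members. In quasiperiodic partial synchronization (QPS) the mean field is periodic while the units are quasiperiodic [1]. In collective chaos the mean field is chaotic, and this can happen even when no unit is [2–4].

Quadratic integrate-and-fire (QIF) neurons are well suited to the study of these states, because their mean field obeys exact firing rate equations (FRE) [5]. Pazó and Montbrió [6] found numerically that delayed inhibition produces both QPS and collective chaos. Devalle, Montbrió and Pazó [7] then mapped these states in parameter space. They found a second tongue of QPS, reaching very strong inhibition, at a delay close to 3/2 of the intrinsic period. They called it an "echo" of the tongue just below one period and asked for its origin.

The analytical results available for this and related delayed models concern equilibria, their local bifurcations and full synchrony [6–9]. To our knowledge, neither the tongue nor the chaos has been established mathematically. Proofs of chaos in delay equations have typically used specially designed feedback [10] or, as recently for the Mackey–Glass equation, computer assistance [11].

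Here we analyze the FRE for identical neurons in the limit of strong inhibition, and prove the following.

- The echo is the first of infinitely many tongues, one for each half-integer ratio $3/2,5/2,\dots$ of delay to period.
- Near each tongue the return map converges to the logistic family. This gives the width of the tongue, and collective chaos on both sides of it.
- For any fixed delay strictly between one and two periods, other than 3/2, chaotic solutions exist at all sufficiently strong couplings.

Section II introduces the model and Sec. III states the results. Section IV computes the response of a neuron to a burst. Sections V and VI prove the two theorems, and Sec. VII discusses their scope.

## II. MODEL DESCRIPTION

Each membrane potential obeys $V'=V^2+1-g\,r(t-D)$ and is reset from $+\infty$ to $-\infty$. Here $r$ is the population firing rate, $g>0$ is the strength of inhibition and $D$ is the delay. An uncoupled neuron has period $\pi$. For infinitely many neurons, Lorentzian voltage densities with center $v$ and half-width $\pi r>0$ form an invariant family, on which [5,6]

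$$
r'=2rv,\qquad v'=v^2+1-\pi^2r^2-g\,r(t-D). \tag{1}
$$

All our results concern Eqs. (1). In the variables of Ref. [7], $D=\sqrt{\bar\eta}$ and $g=-J/\sqrt{\bar\eta}$.

We call $q(t)=g\,r(t-D)$ the *input*. For a given input, Eqs. (1) are a Riccati equation for $v+i\pi r$, so they can be linearized. Let $a,b$ solve

$$
y''+y=q\,y, \tag{2}
$$

with $a'b-ab'=1$, and let $\gamma>0$. Then $v+i\pi r=-(a'+i\gamma b')/(a+i\gamma b)$ is a solution, that is,

$$
\pi r=\frac{\gamma}{n},\qquad v=-\frac{n'}{2n},\qquad n=a^2+\gamma^2b^2 . \tag{3}
$$

In particular, solutions exist for all positive times. The function $H=n+a'^2+\gamma^2b'^2$ satisfies

$$
H'=q\,n',\qquad\text{and}\qquad \frac H\gamma=\pi r+\frac1{\pi r}\quad\text{whenever } v=0. \tag{4}
$$

The single neurons are described by the Watanabe–Strogatz angle [12], $\chi=\arctan[(V-v)/\pi r]$ modulo $\pi$. Direct differentiation gives

$$
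\chi'=\pi r. \tag{5}
$$

If $r$, $1/r$ and $v$ are bounded, the change of variable from $\arctan V$ to $\chi$ and its inverse have uniformly bounded derivatives. A neuron driven by such a mean field thus has Lyapunov exponent zero, as observed in Ref. [6]. These bounds hold for all periodic and chaotic solutions constructed below. If the mean field is periodic and the integral of $r$ over a period is irrational, Eq. (5) shows that the state is QPS.

## III. MAIN RESULTS

A *volley* is a peak of $r$ with height of order $g^2$, width of order $g^{-2}$ and area $1+o(1)$. A *burst* is a group of volleys spaced by $\pi+o(1)$. For $k\ge1$ put

$$
D_k=\Big(k+\frac12\Big)\pi,\qquad W_k=2+2\cos\frac{\pi}{k+1},\qquad \kappa_k=\frac{k+1}{1-\cos\frac{\pi}{k+1}} .
$$

**Theorem 1.** *Fix $k\ge1$ and $R>0$. The following holds for all sufficiently large $g$.*

*(a) For $D$ in a neighborhood of $D_k$ independent of $g$, Eqs. (1) have a solution of period $2D$, with $r$ even and $v$ odd. It has one burst of $k+1$ volleys per period. For all but countably many $D$ it is a state of QPS.*

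*(b) There is a number $D_k(g)=D_k+O(g^{-3/4})$ with the following property. Let*

$$
D=D_k(g)-\frac{\alpha}{2\kappa_k\,g},\qquad |\alpha|\le R. \tag{6}
$$

*There are coordinates $(x,Y)$ centered at the solution in (a), with $x$ real and $Y$ in a Banach space, in which the return map from one burst to the next is*

$$
\Pi(x,Y)=(\alpha x-x^2,\;0)+O(g^{-1/4}\log g). \tag{7}
$$

*The error is measured in $C^1$ on $|x|\le R$, $\|Y\|\le1$. The return time is $2D+O(1/g)$.*

For $\alpha\neq0$, the map $f_\alpha(x)=\alpha x-x^2$ is the logistic map with parameter $\alpha$, up to a scaling of $x$. Let $\alpha_\infty=3.5699\ldots$ be the accumulation point of its first period-doubling cascade.

**Corollary.** *Fix $k$ and $\alpha$, let $D$ be given by Eq. (6), and let $g$ be sufficiently large.*

*(i) The solution of Theorem 1(a) is orbitally asymptotically stable if $|\alpha|<1$, and unstable if $|\alpha|>1$. The resulting tongue has width $(1+o(1))/(\kappa_kg)$ in $D$.*

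*(ii) If $f_\alpha$ has a hyperbolic attracting cycle of period $m$, then Eqs. (1) have a stable periodic solution with $m$ bursts per period. Every $m\ge1$ occurs for some $\alpha$.*

*(iii) If $\alpha>\alpha_\infty$, then $\Pi$ has a compact hyperbolic set with positive topological entropy, on which every orbit has a positive Lyapunov exponent. For $\alpha>4$ its full orbits can be taken to form a two-symbol shift. For $\alpha<4$ it lies in a compact attracting set.*

*Statement (iii) also holds with $\alpha$ replaced by $2-\alpha$.*

For $k=1$ this is the tongue of Ref. [7]. In the variables used there, it is centered asymptotically at $\sqrt{\bar\eta}=3\pi/2$ and has width $3\pi/(4|J|)$ to leading order.

Chaotic solutions also exist far from the tongue.

**Theorem 2.** *Let $\pi<D<2\pi$ and $D\ne3\pi/2$. There are an integer $\nu$ and a time $\tau$ such that the following holds for all sufficiently large $g$. For every $(e_j)\in\{0,1\}^{\mathbb Z}$, Eqs. (1) have a solution on $\mathbb R$ made of two-volley bursts, in which the time from burst $\nu j$ to the next is less than $\tau$ if $e_j=0$ and greater than $\tau$ if $e_j=1$. These solutions lie in a compact invariant set on which the return map has entropy at least $(\log2)/\nu$.*

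The mechanism can be described informally. A volley of width $W/g^2$ has Lorentzian tails, whose delayed effect postpones the next spike by $W/g$. This is just enough for a neuron that was reset by one delayed volley to meet the next one shortly before firing. If $W\approx W_k$, the population stays silent through all $k+1$ delayed volleys and leaves the last with a voltage $V_{\rm out}$ of order one.

This passage multiplies the width by $(1+V_{\rm in}^2)/(1+V_{\rm out}^2)$, where $V_{\rm in}=-\cot D$ is the voltage on entry. The symmetric solution has $V_{\rm out}=-V_{\rm in}$. Since $V_{\rm out}$ depends on $W$ with a slope of order $g$, this solution is strongly unstable unless the width factor is stationary in $V_{\rm out}$. That requires $\cot D\approx0$.

## IV. RESPONSE TO A BURST

From now on,

$$
\varepsilon=1/g,\qquad L=\log g,\qquad \gamma=\varepsilon^2W .
$$

The constants $C,c>0$, and those in $O(\cdot)$, do not depend on $g$.

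Let $I=[t_-,t_+]$ contain points $t_0<\dots<t_k$ with gaps $\ell_j=t_j-t_{j-1}=\pi+O(\varepsilon)$. Write

$$
I_-=[t_-,t_0],\qquad I_0=[t_0,t_k],\qquad I_+=[t_k,t_+],
$$

and assume that the lengths of $I_\pm$ are bounded above and away from zero. Let $d(t)$ be the distance to the nearest $t_j$. Put $m_0=t_-$, $m_{k+1}=t_+$, and $m_j=(t_{j-1}+t_j)/2$ for $1\le j\le k$.

We call a complex-valued function $Q$ a *pulse train with parameter* $w=O(1)$ if, for all relevant $j$,

$$
|Q|\le\frac{C\varepsilon}{(d+\varepsilon^2)^2},\qquad \int_{m_j}^{m_{j+1}}Q=g+O(1), \tag{8}
$$

$$
g\int_{t_{j-1}}^{t_j}Q(t)\sin^2\frac{\pi(t-t_{j-1})}{\ell_j}\,dt-g(\ell_j-\pi)=w+O(\varepsilon). \tag{9}
$$

Define polynomials in $w$ by

$$
u_{-1}=0,\qquad u_0=1,\qquad u_{j+1}=(w-2)u_j-u_{j-1},\qquad P=u_k.
$$

For $w=2+2\cos\theta$ one has $u_j=\sin((j+1)\theta)/\sin\theta$. Hence, at $w=W_k$,

$$
u_0,\dots,u_{k-1}>0,\qquad u_{k-1}=1,\qquad P=0,\qquad W_kP'=\kappa_k . \tag{10}
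$$

The next lemma shows that a pulse train with $w$ very close to $W_k$ acts on a neuron like a pause followed by a single kick of order one.

**Lemma 1.** *To each pulse train one can associate a number $\Lambda$, analytic in $Q$, with*

$$
\varepsilon\Lambda=P(w)+O(\varepsilon L^2). \tag{11}
$$

*Suppose that $\Lambda=O(1)$ and, if $k>1$, that $w$ lies in a small fixed neighborhood of $W_k$. Let $y$ solve $y''+y=Qy$ with bounded Cauchy data at $t_-$. Let $y_0$ solve $y_0''+y_0=0$ with the same data.*

*(i) Up to errors $O(\varepsilon L^2)$, we have $y=y_0$ on $I_-$, and*

$$
y(t)=y_0(t_0)\cos(t-t_k)+[y_0'(t_0)+\Lambda y_0(t_0)]\sin(t-t_k)\quad\text{on } I_+ .
$$

*Both formulas may be differentiated, with an additional error $O(\varepsilon/(d+\varepsilon^2))$.*

*(ii) On $I_0$, $|y|\le C(1+gd)$ and $|y'|\le Cg$. If $y_0(t_0)$ is bounded away from zero, then also $|y|\ge c\,|y_0(t_0)|(1+gd)$, with $c$ depending only on $k$.*

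*Proof.* We use a quasi-derivative, a standard device for singular potentials [13]. On each of the $k+2$ subintervals cut out by the $t_j$, solve

$$
U'+U^2=Q,\qquad U(m_j)=0 .
$$

By Eq. (8), $\int_{m_j}^tQ=O(\varepsilon/(d+\varepsilon^2))$. As long as $U$ obeys a bound of this form, $\int_{m_j}^tU^2=O(\varepsilon^2/(d+\varepsilon^2))$, which is smaller by a factor $\varepsilon$. So $U$ exists on each closed subinterval, and

$$
|U|\le\frac{C\varepsilon}{d+\varepsilon^2},\qquad \int_I|U|=O(\varepsilon L),\qquad U(t_j^-)-U(t_j^+)=g+O(1).
$$

Set $p=y'-Uy$. Between the $t_j$,

$$
y'=p+Uy,\qquad p'=-y-Up, \tag{12}
$$

and at $t_j$ the variable $p$ jumps by $(g+O(1))y$. On each subinterval, the propagator of Eq. (12) is a rotation plus $O(\varepsilon L)$.

On $[t_{j-1},t_j]$ we need its upper right entry more accurately. With $s=t-t_{j-1}$, first-order perturbation theory gives this entry as

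$$
\sin\ell_j+\int U\sin(2s-\ell_j)\,ds+O(\varepsilon^2L^2)
=\pi-\ell_j-\int U\sin\frac{2\pi s}{\ell_j}\,ds+O(\varepsilon^2L^2).
$$

Integrate by parts, and use Eq. (9) and $\int U^2d^2=O(\varepsilon^2)$. The result is $\varepsilon w+O(\varepsilon^2L^2)$.

In the variables $(y,\varepsilon p)$, the jump at $t_j$ and the passage from $t_{j-1}$ to $t_j$ are therefore, up to $O(\varepsilon L^2)$,

$$
\begin{pmatrix}1&0\\1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-1&w\\0&-1\end{pmatrix}.
$$

Applied alternately, these matrices carry $(1,0)$ at $t_0^-$ to $(u_j+u_{j-1},\,u_j)$ at $t_j^+$.

Let $M$ be the exact propagator of $(y,p)$ from $t_0^-$ to $t_k^+$, and define $\Lambda=M_{21}$. This gives Eq. (11). Under the additional assumptions, $w=W_k+O(\varepsilon L^2)$. Then $M_{11}=1+O(\varepsilon L^2)$ by Eq. (10), and $M_{12}=O(\varepsilon)$. Since $\det M=1$,

$$
M=\begin{pmatrix}1&0\\ \Lambda&1\end{pmatrix}+O(\varepsilon L^2),
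$$

which proves (i).

For (ii), consider $t=t_j+s$ between $t_j$ and $m_{j+1}$, with $j<k$. The solution of Eq. (12) with data $(0,1)$ at $t_j^+$ has $p=\cos s+O(\varepsilon L)$. The first equation of (12) then gives $y=(1+O(\varepsilon L))\sin s$. Consequently our solution satisfies

$$
y=y_0(t_0)\big[(u_j+u_{j-1})\cos s+g\,u_j\sin s\big]+o(1+gs).
$$

To the left of $t_j$, with $j\ge1$ and $s=t_j-t$, the same formula holds with $gu_{j-1}$ in place of $gu_j$. All these coefficients are positive by Eq. (10), which gives both bounds on $|y|$. Finally, $|y'|\le|p|+|Uy|\le Cg$. ∎

## V. THE TONGUES

In this section $D$ is close to $D_k$, and

$$
I=[-D/2,D/2],\qquad t_j=(j-k/2)\pi,\qquad \sigma=D/2-t_k\approx\pi/4 .
$$

### A. The burst

Let $a_0=\sin(t-t_0)$ and $b_0=\cos(t-t_0)$. A *state* is a pair $(W,q)$, where $q\in L^1(I)$ is the input on $I$. Let $a,b$ solve Eq. (2) with the Cauchy data of $a_0,b_0$ at $t=0$. Equation (3) then defines $r$ and $v$ on $I$, and Eqs. (1) continue them to all later times. We have $v(0)=0$, while $\pi r(0)=\gamma$ for odd $k$ and $\pi r(0)=1/\gamma$ for even $k$.

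We use the norm

$$
\|q\|=\int_{I_-}|q|+\int_{I_0}(1+gd)^2|q|+\int_{I_+}(1+g^{1/2}d)\,|q| .
$$

In order to apply Cauchy estimates, we allow $W$, $q$ and $D$ to be complex. For complex $D$, the pieces $I_\pm$ are straight segments ending at $\pm D/2$. We identify them affinely with the segments for $D=D_k$, where the norm is computed. Solutions then depend analytically on $(W,q,D)$, and the proof of Lemma 1 is unchanged.

**Lemma 2.** *There is $c>0$ such that, if $|W-W_k|$, $|D-D_k|$ and $\|q\|$ are less than $c$, then $|n|\asymp(d+\varepsilon^2)^2$ on $I$, and*

$$
Q=g\,r=\frac{\varepsilon W}{\pi n}
$$

*is a pulse train with parameter $w=W$. Moreover, $b$ and $b'$ are bounded on $I$, and*

$$
(a,a')(D/2)=(a_0,a_0')(D/2)+O(\varepsilon^{1/2}\|q\|). \tag{13}
$$

*Proof.* We have $a=a_0+\int_0^t\sin(t-s)q(s)a(s)\,ds$. On $I_0$,

$$
|\sin(t-s)|\le d(t)+d(s)\le g\,(\varepsilon+d(t))(\varepsilon+d(s)).
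$$

The integral operator thus has norm at most $\varepsilon\|q\|$ for the weighted norm $\sup|y|/(\varepsilon+d)$. Hence, on $I_0$,

$$
|a-a_0|\le C\varepsilon\|q\|(\varepsilon+d),\qquad |a'-a_0'|\le C\varepsilon\|q\|.
$$

Restarting at $t_0$ and $t_k$ gives $|a-a_0|\le C\|q\|(\varepsilon^2+d)$ on $I_\pm$. Equation (13) follows, because $\int_{I_+}|qa|\le C\varepsilon^{1/2}\|q\|$. Also, $b-b_0$ and its derivative are $O(\|q\|)$ on $I$.

Since $|a_0\pm i\gamma b_0|\asymp d+\varepsilon^2$, we obtain

$$
\frac{a\pm i\gamma b}{a_0\pm i\gamma b_0}-1=
\begin{cases}O(\|q\|)&\text{on } I,\\[2pt] O\big(\varepsilon+\varepsilon^2/(d+\varepsilon^2)\big)&\text{on } I_0.\end{cases}
$$

The first bound gives the estimate for $n$, and hence for $Q$. The second gives $\int_{t_{j-1}}^{t_j}a_0^2/n=\pi+O(\varepsilon)$, which is Eq. (9).

Finally, $\gamma/n$ has the primitive

$$
\frac1{2i}\log\frac{a-i\gamma b}{a+i\gamma b}, \tag{14}
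$$

and the quotient equals $1+O(\varepsilon^2)$ at each $m_j$. So $\int_{m_j}^{m_{j+1}}\gamma/n$ lies in $\pi\mathbb Z+O(\varepsilon^2)$. It is $\pi+O(\varepsilon^2)$ for $q=0$ and real parameters, and therefore everywhere by continuity. This completes Eq. (8). ∎

### B. The silent phase

Lemmas 1 and 2 give an analytic function $\Lambda(W,q,D)$ with $\varepsilon\Lambda=P(W)+O(\varepsilon L^2)$. By Rouché's theorem we can use $\Lambda$ as a coordinate in place of $W$. For bounded $\Lambda$, Cauchy estimates give

$$
W=W_k+O(\varepsilon L^2),\qquad \partial_W\Lambda=gP'(W_k)\big(1+O(\varepsilon L^2)\big),\qquad \|\partial_q\Lambda\|=O(L^2). \tag{15}
$$

Choose constants $0<c_2\ll c_1\ll1$, put $E=\varepsilon^{3/4}$, and work on the complex domain

$$
\mathcal D=\{|\Lambda|<c_1,\quad \|q\|<\varepsilon^{1/4},\quad |D-D_k|<c_2\}.
$$

During the next delay interval the input is $Q$. Apply Lemma 1 to $a(D+t)$ and $b(D+t)$, using Eq. (13). With

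$$
F(s)=\sin(D+s)+\Lambda\sin D\,\sin s, \tag{16}
$$

we find

$$
a(D+t)=\sin(D+t-t_0)+O(E)\ \text{ on } I_-,\qquad a(D+t)=F(t-t_k)+O(E)\ \text{ on } I_+ . \tag{17}
$$

Both expressions are bounded away from zero. On $I_0$ we have $|a(D+t)|\asymp1+gd$. The term $\gamma^2b^2$ in $n$ is negligible throughout.

The population is thus silent, and the next input $\tilde q(t)=g\,r(D+t)$ satisfies

$$
|\tilde q|\asymp\frac{\varepsilon}{(1+gd)^2}\ \text{ on } I_0,\qquad |\tilde q|\asymp\varepsilon\ \text{ on } I_\pm,\qquad \|\tilde q\|=O(\varepsilon^{1/2}). \tag{18}
$$

Because this input is $O(\varepsilon)$, on the following delay interval $b$ and $b'$ are bounded and

$$
a(2D+t)=F(t+D-t_k)+O(E)\quad\text{in } C^1(I). \tag{19}
$$

In particular $H(2D)=G+O(E)$, where $G=1+\Lambda\sin2D+\Lambda^2\sin^2D$. The analytic function $\Phi=W/H(2D)$ therefore satisfies

$$
\Phi=W_k/G+O(E)\quad\text{on }\mathcal D. \tag{20}
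$$

### C. The symmetric solution: proof of Theorem 1(a)

Let $q$ be even. One of $a,b$ is then even and the other odd, so $n$ and $Q$ are even on $I$.

Let $y_e,y_o$ be an even and an odd nonzero solution of $y''+y=Qy$. The difference $n(D+t)-n(D-t)$ is a constant multiple of $y_ey_o$. Neither $y_e$ nor $y_o$ vanishes at $D/2$, since it would then vanish at both ends of $I$. This is excluded by Lemma 1: the solution with data $(0,1)$ at $-D/2$ takes the value $\sin2\sigma+\Lambda\sin^2\sigma+o(1)\ne0$ at $D/2$.

Hence $\tilde q$ is even as soon as $n(3D/2)=n(D/2)$. By Eq. (17), this condition reads

$$
\sin^2D\,\sin\sigma\,(2\cos\sigma+\Lambda\sin\sigma)(\Lambda+2\cot D)=O(E).
$$

By Rouché's theorem it has a unique solution $\Lambda=-2\cot D+O(E)$ in $|\Lambda|<c_1/2$, analytic in $(q,D)$.

With this choice of $\Lambda$, the analytic map $q\mapsto\tilde q$ sends the even functions of norm less than $\varepsilon^{1/4}$ to even functions of norm $O(\varepsilon^{1/2})$. By the Cauchy estimates it is a contraction on the ball of half that radius. Denote its fixed point by $q_*$, and the corresponding values by $\Lambda_*$ and $W_*$. They are analytic in $D$ and real for real $D$, and

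$$
\Lambda_*=-2\cot D+O(E),\qquad\|q_*\|=O(\varepsilon^{1/2}).
$$

For real $D$, the function $r$ is even about both $0$ and $D$. The values of $(r,v)$ at $-D/2$ and $3D/2$ agree, and $\tilde q=q_*$. We have therefore constructed a $2D$-periodic solution of Eqs. (1). By Lemma 2 and Eq. (18), it has $k+1$ volleys per period.

Equations (14) and (17) give

$$
\int_I\pi r=(k+1)\pi-2\gamma\cot\sigma+o(\varepsilon^2),\qquad
\int_{I+D}\pi r=2\gamma(\cot\sigma-\cot2\sigma)+o(\varepsilon^2).
$$

Since $2\sigma=D-k\pi$, the number of spikes per neuron per period is

$$
k+1-\frac{2W_k}{\pi}\,\varepsilon^2\cot D+o(\varepsilon^2).
$$

For large $g$ this is a nonconstant analytic function of $D$. It is irrational for all but countably many $D$, which proves (a). ∎

### D. The return map: proof of Theorem 1(b)

**The parameter.** Define

$$
\lambda(D)=gP'(W_k)\,\partial_\Lambda\Phi(\Lambda_*,q_*,D).
$$

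At $\Lambda=-2\cot D$ we have $G=1$ and $\partial_\Lambda G=-\sin2D$. By Eqs. (10) and (20),

$$
\lambda(D)=g\kappa_k\big(\sin2D+O(E)\big)
$$

on a fixed complex disc around $D_k$. Thus $\lambda$ has a unique zero $D_k(g)=D_k+O(E)$ near $D_k$, and it is real. A Cauchy estimate for $\lambda'$ shows that $\lambda=\alpha+O(E)$ when $D$ is given by Eq. (6). We now fix such a real $D$.

**Coordinates.** For real states put

$$
x=g\kappa_k(\Lambda-\Lambda_*),\qquad Y=\varepsilon^{-7/4}(q-q_*),
$$

and let $B=\{|x|\le R,\ \|Y\|\le1\}$. A dot will denote the derivative along an arbitrary unit vector in $(x,Y)$. The Cauchy estimates give the following rule:

$$
\text{if $A$ is analytic and $|A|\le1$ on $\mathcal D$, then $\dot A=O(\varepsilon)$ on $B$.} \tag{21}
$$

**Definition of $\Pi$.** On $B$, Eqs. (2), (18) and (19) give $n''(2D+t)=\pm2+o(1)$ for $t=o(1)$. At the periodic solution $n'(2D)=0$. By Eq. (21), $n'(2D+t)$ has a unique zero $t=\delta$ near $0$, and

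$$
\delta=O(\varepsilon),\qquad\dot\delta=O(\varepsilon).
$$

We have $v(2D+\delta)=0$, so shifting time by $2D+\delta$ produces a new state $(\hat W,\hat q)$, with

$$
\hat q(t)=g\,r(D+\delta+t). \tag{22}
$$

This defines $\Pi$. It is a $C^1$ map, because $r$ depends smoothly on the state as an element of $C^1$, and so does $n'$ near $t=2D$. It is compact, because $\hat q$ is bounded in $C^1$ for fixed $g$. Bi-infinite orbits of $\Pi$ are solutions of Eqs. (1) on $\mathbb R$.

**The new width.** By Eq. (4), $\hat\gamma=\varepsilon^2\hat W$ is the small root of

$$
\hat\gamma+1/\hat\gamma=H(2D+\delta)/\gamma .
$$

In addition,

$$
H(2D+\delta)-H(2D)=\int_0^\delta\tilde q(t)\,n'(2D+t)\,dt .
$$

Here $\delta$, $\tilde q$ and $n'$ are all $O(\varepsilon)$. The same holds for the dotted derivatives of $\tilde q$ and $n'$, and the integrand vanishes at $t=\delta$. Hence $\hat W=\Phi+O(\varepsilon^3)$ in $C^1(B)$.

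On $B$, Eq. (20) gives

$$
\partial_\Lambda^2\Phi=-2W_k+O(E),\qquad \|\partial_q\Phi\|+\|\partial_q\partial_\Lambda\Phi\|=O(\varepsilon^{1/2}).
$$

Taylor's formula now yields

$$
g^2\kappa_kP'(W_k)(\hat W-W_*)=\lambda x-x^2+O(\varepsilon^{1/4})\quad\text{in }C^1(B). \tag{23}
$$

The largest error comes from $Y$ and has size $g^2\varepsilon^{1/2}\varepsilon^{7/4}$. In particular $\dot{\hat W}=O(\varepsilon^2)$.

**The new input.** We claim that

$$
\|\dot{\hat q}\|=O(\varepsilon^2L). \tag{24}
$$

Fix $K\ge4$ with $|\delta|\le K\varepsilon/4$. Use Eq. (22) to define $\hat q$ on the larger interval $[t_k-D+K\varepsilon,\,D/2]$.

At each fixed time involved in Eq. (22), Lemma 2 and Eqs. (18) and (19) determine $|r|$ up to constant factors on all of $\mathcal D$. So $|\dot r|\le C\varepsilon r$ by Eq. (21). Since $r'=2rv$ and $\dot\delta=O(\varepsilon)$,

$$
|\dot{\hat q}(t)|\le C\varepsilon\,\big(1+|v(D+\delta+t)|\big)\,\hat q(t).
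$$

Lemmas 1 and 2 bound $v$ as follows:

- $|v(t_k+s)|\le C/s$ for $\varepsilon\le s\le\sigma$;
- $|v(D+t)|\le Cg/(1+gd)$ on $I_0$;
- $|v(D+t)|\le C+C\varepsilon/(d+\varepsilon^2)$ on $I_\pm$.

It follows that

$$
|\dot{\hat q}(t)|\le
\begin{cases}
C\varepsilon(1+gd)^{-3}, & t\in I_0,\ \text{or } t\in I \text{ with } d\le K\varepsilon,\\
C\varepsilon^2, & \text{elsewhere on } I,\\
C\varepsilon^2s^{-3}, & t=t_k-D+s<-D/2,\ \ s\ge K\varepsilon .
\end{cases} \tag{25}
$$

These bounds contribute $O(\varepsilon^2L)$ to the norm, except on the part of $I_+$ where $d\ge K\varepsilon$.

On that part we compute the rate backward from the new state:

$$
\hat q(t)=\frac{\varepsilon\hat W}{\pi\,\hat n(t-D)},\qquad \hat n=\hat a^2+\hat\gamma^2\hat b^2 .
$$

Here $\hat a,\hat b$ solve $y''+y=\hat qy$ with *fixed* Cauchy data at $0$, and $\hat n(t-D)\asymp1$.

The integral of $\hat q$ over $[t-D,0]$ is bounded. The fundamental matrix is therefore bounded there, and the variation-of-constants kernel between two times is at most $C$ times their distance. By Eq. (25),

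$$
|\dot{\hat a}(t-D)|+|\dot{\hat b}(t-D)|\le C\int_d^\infty(s-d)\,\frac{\varepsilon^2}{s^3}\,ds+C\varepsilon^2\le \frac{C\varepsilon^2}{d}.
$$

Hence $|\dot{\hat q}(t)|\le C\varepsilon^3/d$. This contributes $O(\varepsilon^{5/2})$ to the norm and proves Eq. (24).

**Conclusion.** The origin is a fixed point of $\Pi$, so Eq. (24) gives $\hat Y=O(\varepsilon^{1/4}L)$ in $C^1(B)$. By Eqs. (15) and (24), $\hat x$ differs from the left side of Eq. (23) by $O(\varepsilon L^3)$ in $C^1(B)$. This proves Eq. (7). ∎

### E. Stability and chaos: proof of the Corollary

Take $R$ large. A hyperbolic cycle of $f_\alpha$ gives one of the map $(f_\alpha,0)$, whose other multipliers vanish. It persists, with its stability type, under the $C^1$-small perturbation in Eq. (7). A solution of Eqs. (1) that starts near the corresponding periodic solution reaches a nearby state in finite time. Stability for $\Pi$ therefore implies orbital stability for Eqs. (1).

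This proves (i) and (ii). The width formula follows because the argument is uniform on compact sets of $\alpha$ that avoid $\pm1$.

For (iii) we use standard facts about the logistic family [14]. For $\alpha>\alpha_\infty$, the map $f_\alpha$ has positive entropy, so some iterate has a horseshoe. It has at most one nonrepelling cycle. Discarding finitely many sufficiently long words, we obtain a compact forward-invariant set $\Sigma$ of positive entropy that avoids this cycle and the critical point. By Mañé's theorem $\Sigma$ is uniformly expanding. For $\alpha>4$ we may take the set of all bounded orbits, which is an expanding two-symbol shift.

The persistence argument is standard [15]. For a bi-infinite orbit $(x_i)$ in $\Sigma$, the operator

$$
(\xi_i,Y_i)_i\mapsto\big(\xi_{i+1}-f_\alpha'(x_i)\xi_i,\ Y_{i+1}\big)_i
$$

is invertible on bounded sequences, with a uniform bound on its inverse. The contraction principle gives an orbit of $\Pi$ within $o(1)$ of $(x_i,0)$, unique within a fixed distance.

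This correspondence commutes with the shift. It is injective because $\Sigma$ is expansive, and continuous by uniqueness and the compactness of $\Pi$. The linearization of $\Pi$ along these orbits is $o(1)$-close to $\mathrm{diag}(f_\alpha'(x_i),0)$. It is therefore hyperbolic, with one uniformly expanding direction.

If $\alpha_\infty<\alpha<4$, choose $\Sigma$ in the dynamical core of $f_\alpha$. For small $\zeta>0$, the interval $[\zeta,\alpha^2/4+\zeta]$ contains this core in its interior and is mapped into its own interior. Its product with $\{\|Y\|\le1\}$ is then a trapping region for $\Pi$. Since $\Pi$ is compact, the maximal invariant subset of this region is a compact attracting set, and it contains the hyperbolic set.

Finally, the translation $x\mapsto x-(\alpha-1)$ conjugates $f_\alpha$ to $f_{2-\alpha}$. ∎

## VI. CHAOS FOR DELAYS BETWEEN ONE AND TWO PERIODS

We now prove Theorem 2. Here $k=1$ and all quantities are real. Successive bursts may be displaced by times of order one, so we place the time origin at the first volley.

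### A. Leading-order return map

Put $\varphi_*=2\pi-D\ne\pi/2$ and $W_{\max}=4/\sin^2D$. Fix $h>0$ so small that

$$
h<D-\pi,\qquad 2h<\varphi_*<\pi-2h,\qquad W_{\max}\sin^22h<\sin^2D .
$$

A state is now a pair $(W,q)$, with $W$ in a fixed large compact subset of $(0,\infty)$. The input $q$ is continuous on $I=[-h,D-h]$ and satisfies $0\le q\le K\varepsilon$, where $K$ is chosen below. We take $a(0)=b'(0)=0$ and $a'(0)=b(0)=1$.

On $I$, $a=\sin t+O(\varepsilon)$ and $b=\cos t+O(\varepsilon)$ in $C^1$. The zeros of $a$ are

$$
t_0=0,\qquad t_1=\pi+\varepsilon\xi+O(\varepsilon^2),\qquad\text{where}\quad \xi=g\int_0^\pi q\sin^2t\,dt\ge0 .
$$

Between them $a=(1+O(\varepsilon))\sin(\pi t/t_1)$. Together with Eq. (14), this shows that $Q=gr$ is a pulse train with parameter $w=W-\xi$. Since $P(w)=w-2$, Lemma 1 gives

$$
\varepsilon\Lambda=W-\xi-2+o(1). \tag{26}
$$

Define $\varphi\in(0,\pi)$ by $\cot\varphi=\cot D+\Lambda$. Call a state *admissible* if $\varphi\in[2h,\pi-2h]$ and $W\le W_{\max}$. Then $\Lambda$ is bounded, and Eq. (26) implies $W\ge2-o(1)$.

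For an admissible state, Lemma 1 gives $a=\sin t+o(1)$ up to time $D$, and $|a|\ge c(1+gd(t-D))$ on $[D,D+t_1]$. Afterwards,

$$
a(D+t_1+s)=F(s)+o(1),\qquad F(s)=\frac{\sin D}{\sin\varphi}\,\sin(s+\varphi),
$$

for $0\le s\le\pi-\varphi+h$. Beyond the range of Lemma 1, this formula continues to hold because the input there is $O(\varepsilon)$. It also holds for the derivative when $s$ is bounded away from $0$.

Near the zero of $F$ we have $n''>0$. So $n$ has a unique minimum there, at a time

$$
T=D+2\pi-\varphi+o(1), \tag{27}
$$

which depends continuously on the state. Shifting time by $T$ defines the return map. By Eq. (4),

$$
\hat W=W\,\frac{\sin^2\varphi}{\sin^2D}+o(1). \tag{28}
$$

The new input $\hat q(t)=g\,r(T-D+t)$ involves only times in $[\pi+h/2,\,T-h]$. On this interval $|a|$ has a positive lower bound that, for large $g$, is independent of $K$. We can therefore choose $K$ so that $0\le\hat q\le K\varepsilon$. The return map is continuous and compact on admissible states.

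The same formulas give $\hat\xi=WZ(\varphi)+o(1)$, where

$$
Z(\varphi)=\frac1\pi\int_0^\pi\mu(2\pi-\varphi+t)\sin^2t\,dt,\qquad
\mu(s)=\begin{cases}1/\sin^2s,&s<D,\\ 0,&D\le s\le D+\pi,\\ 1/F(s-D-\pi)^2,&s>D+\pi.\end{cases}
$$

The function $Z$ is continuous and nonnegative. At $\varphi=\varphi_*$ the integral samples exactly the interval where $\mu=0$. Since $\sin^2t$ vanishes quadratically at both ends, $Z=O(|\varphi-\varphi_*|^3)$.

Combining Eqs. (26) and (28), we obtain, uniformly on admissible states,

$$
\varepsilon\hat\Lambda=W\,\Gamma(\varphi)-2+o(1),\qquad \Gamma(\varphi)=\frac{\sin^2\varphi}{\sin^2D}-Z(\varphi). \tag{29}
$$

### B. The horseshoe

We use the method of stretching along paths [16].

We have $\Gamma(\varphi_*)=1$ and $\Gamma'(\varphi_*)=2\cot\varphi_*\ne0$. Choose $\varphi^\circ$ strictly between $\varphi_*$ and $\pi/2$, so close to $\varphi_*$ that $\Gamma>1$ between them, including at $\varphi^\circ$. This point divides $[2h,\pi-2h]$ into two closed intervals, $\mathcal J_0\ni\varphi_*$ and $\mathcal J_1$.

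Say that an admissible state has *type $i$* if $\varphi\in\mathcal J_i$ and its image has $\hat\varphi\in[2h,\pi-2h]$. For either type, Eq. (29) gives

$$
\Gamma(\varphi)=2/W+o(1)\le1+o(1). \tag{30}
$$

So $\varphi$ stays a fixed distance from $\varphi^\circ$. The two types are thus disjoint closed sets. By Eq. (27), their return times lie on opposite sides of $\tau=D+2\pi-\varphi^\circ$.

**Control of the width.** For type 0, Eq. (30) forces $\varphi$ either to be within $o(1)$ of $\varphi_*$, or to lie beyond $\varphi_*$ on the side away from $\pi/2$. Hence $\hat W\le W+o(1)$ by Eq. (28). If also $W\ge5/2$, then $\Gamma(\varphi)\le4/5+o(1)$. In that case $\varphi$ is a fixed distance from $\varphi_*$, and $\hat W\le W-c_0$ for some $c_0>0$.

Fix $\nu$ with $(\nu-1)c_0>W_{\max}$. A *block* consists of one step of either type followed by $\nu-1$ steps of type 0. If a block starts with $W\le3$, then $W\le3/\sin^2D+o(1)<W_{\max}$ throughout, and the block ends with $W\le3$.

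**Stretching.** Call a continuous path of admissible states a *crossing* if $\varphi$ runs from one end of $[2h,\pi-2h]$ to the other. By Eq. (26), the segment $q=0$, $1\le W\le3$ contains a crossing.

Each crossing contains, for $i=0$ and for $i=1$, a subpath on which $\varphi$ runs through $\mathcal J_i$. At the outer end of $\mathcal J_i$, our choice of $h$ gives $W\Gamma<1$, and so $\hat\Lambda\le-g/2$. At $\varphi^\circ$ we have $\hat\Lambda\ge cg$.

A further subpath therefore consists of states of type $i$, and $\hat\varphi$ runs through all of $[2h,\pi-2h]$ along it. Its image is again a crossing, provided $\hat W\le W_{\max}$. The control of the width guarantees this along any sequence of blocks.

Nested subpaths now give an orbit for every one-sided sequence of blocks. By compactness and a diagonal argument, the same holds for every two-sided sequence. The set of all such orbits is compact, and the $\nu$th iterate of the return map on it factors onto the full two-symbol shift. The union of its $\nu$ shifts is invariant and has entropy at least $(\log2)/\nu$. After relabeling the two symbols if necessary, this proves Theorem 2. ∎

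## VII. CONCLUSIONS AND DISCUSSION

Strong delayed inhibition organizes the population into bursts, and the Lorentzian tails of each burst control the width of the next. The resulting symmetric rhythm has a multiplier of order $g$ unless the delayed burst arrives when the neurons are near $V=0$. This happens when the delay is close to a half-integer number of intrinsic periods, which answers the question raised in Ref. [7]. The same mechanism produces chaos in the firing rate, while by Eq. (5) the neurons keep their order and do not separate exponentially.

Equation (7) makes predictions that simulations can test. As the delay increases through a tongue, the limiting map has a transcritical bifurcation at $\alpha=1$ and a period doubling at $\alpha=-1$. Chaos occurs on both sides, within a distance of order $1/g$. The next tongue lies at $D\approx5\pi/2$, with asymptotic width $1/(6g)$.

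The results have several limits:

- The thresholds on $g$ are not explicit, and they depend on $k$ or $D$. We do not validate the particular chaotic simulations of Refs. [6,7], and we do not treat the tongue below $D=\pi$.
- The sets in Theorem 2 are not claimed to be attracting.
- The attracting sets in the Corollary have positive entropy, but we have not shown that typical solutions in their basins are chaotic. That would require a parameter exclusion argument of Benedicks–Carleson type for the infinite-dimensional map (7).
- Stability refers to Eqs. (1), that is, to the Lorentzian family of voltage densities.
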